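\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{NTRU assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Learning sinusoidal networks below the Nyquist rate]{Learning Sinusoidal Networks Below the Nyquist Rate: One Neuron Is Easy, Two Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a small \textit{sinusoidal network} can be learned efficiently from far fewer queries than its bandwidth $F$. With one hidden layer it can: the network is a sparse trigonometric polynomial, and sparse Fourier algorithms recover it in time polynomial in its width and in $\log F$. We show that with two hidden layers the answer changes between one and two neurons in the second layer.

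First, we learn a single second-layer neuron in time polynomial in its width and in $\log F$, for arbitrary weights and integer frequencies and for all but a small fraction of the biases. Then, under the NTRU assumption with quasi-polynomial modulus, we prove that two such neurons can produce a signal that is indistinguishable from noise. For every $\gamma>0$ there are networks of this kind with width and amplitude at most $F^\gamma$ on which no polynomial-time algorithm improves on the zero predictor using $F^{1-\gamma}$ adaptive queries of $O(\log F)$ bits each. Here the running time may be any polynomial in $F$ itself. The exponent $1$ is optimal, and it becomes $d$ in dimension $d$. The main ingredient is a proof that noisy monomials in a few secret ring elements are pseudorandom, even when the exponents are large. Finally, we deduce that these signals cannot be compressed efficiently, in any format, although a small network represents them exactly.
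\end{abstract}
\maketitle

\section{Introduction}

A \textit{sinusoidal network} is a multilayer perceptron whose activation is the sine. Such networks represent sounds, images and shapes as functions of a few coordinates~\cite{siren}, and they have been proposed as a compression format~\cite{coin}. A small network can describe a signal with a very large spectrum. It is therefore natural to hope that the cost of learning the signal depends on the size of the network rather than on its bandwidth.

We consider periodic networks with two hidden layers on the torus $\T^d=\R^d/\Z^d$:
\begin{equation}\label{e-net}
f(x)=\sum_{i=1}^m c_i\sin\big(b+\theta_i(x)\big),\qquad
\theta_i(x)=\sum_{j=1}^n a_{ij}\sin\big(2\pi\ip{\omega_j}{x}+\varphi_j\big).
\end{equation}
Here $\omega_j\in\Z^d$, $\|\omega_j\|_\infty\le F$, $\sum_j|a_{ij}|\le A$ and $\sum_i|c_i|\le1$, with $A\geq1$ and $F\geq 2$. We call $n$ the \textit{width}, $F$ the \textit{bandwidth} and $A$ the \textit{amplitude}, and we reserve the word \textit{neuron} for the $m$ units of the second layer. The frequency zero is allowed, so each neuron has its own bias. The parameter $b$ is thus redundant; we call it the \textit{global phase}. The main case is $d=1$, where $f$ is a sum of $m$ frequency-modulated signals~\cite{chowning}.

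A learner chooses points $x$ adaptively. A \textit{query of precision} $\eta$ returns a number within $\eta$ of $f(x)$. The goal is to output a function close to $f$ in $L^2(\T^d)$, in any efficiently evaluable form. A grid of $O(AF)^d$ points, the Nyquist rate of the signal, is enough for constant accuracy. If computation is free, a number of queries nearly linear in the number of parameters is also enough. The problem is whether an efficient algorithm can come close to the second bound.

For one hidden layer this is the subject of the \textit{sparse Fourier transform}. Time polynomial in $n$ and $\log F$ suffices for integer frequencies~\cite{mansour,ggims,ags}, and even for real frequencies without a gap~\cite{ckps,ccsw}. These methods also apply to~\eqref{e-net}, since the Fourier coefficients of $f$ have total modulus at most $e^A$, but their cost is then exponential in $A$. In practice, frequency-modulated models are fitted by heuristic search~\cite{horner} or by gradient descent.

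The known lower bounds do not decide the problem either. Song, Zadik and Bruna~\cite{szb} proved that a periodic ridge function is hard to learn, but from noisy \textit{random} examples in growing dimension. For ReLU networks on Gaussian inputs, one hidden layer is learnable from queries~\cite{ckm}. Chen, Gollakota, Klivans and Meka~\cite{cgkm} proved hardness at a larger constant depth, again in growing dimension, and asked at which depth query learning becomes hard. To our knowledge, neither a polynomial-time query algorithm nor a hardness result was known for~\eqref{e-net} on the line.

In this work, we show that sinusoidal networks become hard at the second neuron of the second hidden layer, already in dimension one.
\begin{itemize}
\item We learn one neuron in polynomial time, with polylogarithmic dependence on $F$, for all but a small fraction of the global phases. No separation or independence of the frequencies is needed (Sec~\ref{s-one}).
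\item Under the NTRU assumption, we construct networks with two neurons and $n,A\le F^\gamma$ that imitate independent noise on $F^{d-o(1)}$ cells, for every global phase (Sec~\ref{s-two}). The construction rests on a pseudorandomness theorem for powers of ring elements (Sec~\ref{s-powers}).
\item We conclude that a polynomial-time algorithm needs $F^{d-o(1)}$ bits to store a useful approximation of these networks, and $F^{d-o(1)}$ queries to learn one. The exponent $d$ is optimal (Secs~\ref{s-compress} and~\ref{s-sample}).
\item Finally, we show that query learning remains hard when all weights, including the frequencies, are polynomially bounded (Sec~\ref{s-weights}).
\end{itemize}

We write $e(y)=e^{2\pi i y}$, and $\{y\}$ for the fractional part of $y$. The sum of the moduli of the Fourier coefficients of $p$ is denoted by $\|p\|_*$. This norm is submultiplicative and dominates $\|p\|_\infty$. A function is \textit{$s$-sparse} if it has at most $s$ nonzero Fourier coefficients.

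\section{A single neuron}\label{s-one}

In this section $d=m=1$. The answers to the queries are the values of an arbitrary function $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta$. This covers independent bounded noise, since the learner can store its answers. The running time counts arithmetic operations and evaluations of elementary functions.

\begin{theorem}\label{t-one}
There is a randomized algorithm with the following property. Let $0<\varepsilon,\delta\le1/2$, and let $\theta_1$ have width $n$, amplitude $A$ and bandwidth $F$. For all $b\in[0,2\pi)$ outside a set of relative measure $\delta$, the algorithm, given these bounds and queries to $f=\sin(b+\theta_1)$ of precision
$$\eta=\Big(\frac{\varepsilon\delta}{nA\log_2 F}\Big)^{O(1)},$$
returns with probability at least $1-\delta$ a neuron $g$ with $\|f-g\|_\infty\le\varepsilon$. Its running time is polynomial in $n$ and $\log(AF/\varepsilon\delta)$.
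\end{theorem}

We first explain the method. Write $f=\cos\theta$, with $\theta=b-\pi/2+\theta_1$. The function $\theta$ is sparse, but a query reveals $\theta(x)$ only up to a sign and a multiple of $2\pi$. Following $\theta$ continuously around the circle would take too many queries. We work instead with the increments
$$\Delta_h(x)=\theta(x+h)-\theta(x).$$
The square $\Delta_h^2$ is sparse and does not depend on the sign of $\theta$. We show that knowing these squares up to the scale $h$ lets us answer most queries to $\Delta_{2h}^2$. A sparse Fourier algorithm then gives a formula for $\Delta_{2h}^2$, and we repeat.

\subsection{Sparse recovery with outliers}

Let $M=2^\ell$ and let $\Gamma=M^{-1}\Z/\Z$, with the uniform probability measure. We use the following known result~\cite{mansour,ags}. Given queries to a function $g:\Gamma\to[-1,1]$, one can find a list of frequencies containing every $\omega$ with $|\hat g(\omega)|\ge\tau$, with probability $1-\delta'$ and in time polynomial in $\ell$, $1/\tau$ and $\log(1/\delta')$. Estimating the listed coefficients by sampling gives a sparse vector within $\tau$ of $\hat g$ in every coordinate.

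\begin{lemma}\label{l-robust}
Let $p:\Gamma\to\R$ be $s$-sparse with $\|p\|_*\le B$. Suppose that $|g-p|\le\rho$ outside a set of measure at most $1/(40s)$. From queries to $g$ one can find, with probability $1-\delta'$, a real function $\tilde p$ whose spectrum lies in that of $p$ and such that $\|p-\tilde p\|_*\le20s\rho$. The time is polynomial in $s$, $\ell$, $\log(2+B/\rho)$ and $\log(1/\delta')$.
\end{lemma}

\begin{proof}
Start with $\tilde p=0$. Suppose that $r=p-\tilde p$ has its spectrum in that of $p$, that $\|r\|_*\le B$, and that $B\ge20s\rho$. We show how to halve $B$.

Let $g'$ be $g-\tilde p$ clipped to $[-B,B]$, and put $\tau=B/(10s)$. Then
$$\E|g'-r|\le\rho+\frac{2B}{40s}\le\tau .$$
The result quoted above, applied to $g'/B$ with threshold $1/(10s)$, therefore gives a vector within $2\tau$ of $\hat r$ in every coordinate. Keep its entries of modulus greater than $2\tau$, which all lie in the spectrum of $r$. After they are subtracted from $\hat r$, at most $s$ coefficients remain, each of modulus at most $4\tau$. Their total is at most $B/2$.

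Add to $\tilde p$ the real part of the function with the retained coefficients. Taking real parts does not increase $\|\cdot\|_*$, and the spectrum of $p$ is symmetric, so the hypotheses hold with $B/2$.
\end{proof}

\subsection{Transporting the phase}

Put $s=(2n+1)^2$ and
\begin{equation}\label{e-par1}
\kappa=\frac{\delta^2}{120s(\ell+1)},\quad
\sigma=\frac{\kappa^2}{2000A^2\ell},\quad
\rho=\min\Big\{\frac{\sigma^2}{400sA},\frac{\varepsilon}{20s(2\ell+1)}\Big\},\quad
\eta=\frac{\rho^2}{5}.
\end{equation}
Choose $\ell=O(\log(nAF/\delta))$ so that $M\ge2\pi AF/\sigma$. This is possible because $1/\sigma$ grows only polynomially with $\ell$. A \textit{scale} is a number $h=2^j/M$ with $0\le j<\ell$. We have $\|\Delta_h\|_*\le2A$ at every scale, and $|\Delta_{1/M}|\le\sigma$.

Let $u(x)=\arccos f(x)\in[0,\pi]$. One query gives $u(x)$ to within $\rho$, since $|\arccos y-\arccos y'|\le\pi\sqrt{|y-y'|/2}$ on $[-1,1]$. Call $x\in\Gamma$ \textit{good} if $\theta(x)$ is at distance at least $\kappa$ from $\pi\Z$. A good point has an \textit{orientation} $o(x)\in\{\pm1\}$, defined by $o(x)\theta(x)\equiv u(x)\pmod{2\pi}$.

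\begin{lemma}\label{l-transport}
Let $h$ be a scale. Suppose that for every scale $h'\le h$ we can evaluate a function $\mu_{h'}\ge0$ that is within $\sigma$ of $|\Delta_{h'}|$ on $\Gamma$. If $z$ and $z'=z\pm h$ are good, then three queries and $O(\ell)$ such evaluations determine $o(z)o(z')$ exactly, and $o(z)\big(\theta(z')-\theta(z)\big)$ to within $2\rho$.
\end{lemma}

\begin{proof}
Let $\vartheta(y)=u(z)+o(z)(\theta(y)-\theta(z))$, so that $\vartheta\equiv o(z)\theta \pmod{2\pi}$ and $\cos\vartheta=f$. We want $X=\vartheta(z')-\vartheta(z)$, and we have an estimate $\mu$ of $|X|$ with error at most $\sigma$.

If $\mu\le\kappa/2$, then $|X|<\kappa$ and $\vartheta(z')\in(0,\pi)$. Hence $o(z')=o(z)$ and $X=u(z')-u(z)$, and we are done. Assume from now on that $\mu>\kappa/2$, and put $\phi(y)=\sgn(X)(\vartheta(y)-\vartheta(z))$.

\smallskip
\textit{Finding a test point.} We look for $y\in\Gamma$ and $t\in[\kappa/2,2]$ with
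\begin{equation}\label{e-test}
|t-\phi(y)|\le\kappa^2/20 .
\end{equation}
If $\mu\le2$, take $y=z'$ and $t=\mu$. Otherwise we bisect the arc from $z$ to $z'$, starting with the estimates $0$ for $\phi(z)$ and $\mu$ for $\phi(z')$. We maintain an arc with endpoints $y_0,y_1$ whose estimates satisfy~\eqref{e-test}, the first below $1$ and the second above $2$. In particular, $p=\phi(y_1)-\phi(y_0)\ge1/2$, so the arc is longer than $1/M$ and its midpoint $y$ lies in $\Gamma$.

Put $p_0=|\phi(y)-\phi(y_0)|$ and $p_1=|\phi(y_1)-\phi(y)|$. Then
$$\phi(y)-\phi(y_0)=\frac p2+\frac{p_0^2-p_1^2}{2p}.$$
The functions $\mu_{h'}$ give $p,p_0,p_1$ to within $\sigma$. On the region $p\ge1/4$, $0\le p_0,p_1\le3A$, the moduli of the three partial derivatives of the right side sum to at most $100A^2$. We thus obtain $\phi(y)-\phi(y_0)$ to within $100A^2\sigma$, and add it to the estimate of $\phi(y_0)$. If the result lies in $[1,2]$ we stop. Otherwise $y$ replaces the appropriate endpoint. The process stops within $\ell$ steps, and the accumulated error is at most $100A^2\sigma\ell=\kappa^2/20$, as required.

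\smallskip
\textit{Finding the sign.} We have $f(y)=\cos\big(u(z)+\sgn(X)\phi(y)\big)$. Since $u(z)\in[\kappa,\pi-\kappa]$ and $\phi(y)\in[\kappa/4,2.1]$, the two values $\cos(u(z)\pm\phi(y))$ differ by
$$2\sin u(z)\sin\phi(y)\ge2\kappa^2/\pi^2>\kappa^2/5 .$$
We know each of them to within $\rho+\kappa^2/20$, and we know $f(y)$ to within $\eta$. These errors total less than $\kappa^2/10$, so they determine $\sgn(X)$.

\smallskip
\textit{Restoring the precision.} We now know $\vartheta(z')=u(z)+X$ to within $\rho+\sigma<\kappa$. As $z'$ is good, this identifies the interval between consecutive multiples of $\pi$ that contains $\vartheta(z')$. It therefore identifies the sign and the integer $j$ in
$$\vartheta(z')=o(z)o(z')\,u(z')+2\pi j .$$
The estimates of $u(z)$ and $u(z')$ now give $X$ to within $2\rho$.
\end{proof}

The output error $2\rho$ is much smaller than the input error $\sigma$. This is what prevents errors from growing as the scale doubles.

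\subsection{Doubling the scale}

\begin{proof}[Proof of Theorem~\ref{t-one}]
For uniform $b$, each point of $\Gamma$ fails to be good with probability $2\kappa/\pi$. By Markov's inequality, outside a set of phases of relative measure $\delta$, the points that are not good have measure at most $\kappa/\delta$. Fix such a phase. We run the procedure of Lemma~\ref{l-transport} on arbitrary points, with an arbitrary output if it fails. We call Lemma~\ref{l-robust} at most $\ell$ times, each time with $\delta'=\delta/(2\ell)$.

We construct the functions $\mu_h$ by induction, starting from $\mu_{1/M}=0$. Suppose that they are known up to the scale $h$. Given $x$, apply Lemma~\ref{l-transport} with $z=x+h$ to $z'=x$ and to $z'=x+2h$, subtract the results, and square. If the three points are good, we obtain $\Delta_{2h}(x)^2$ with error at most $4\rho(4A+4\rho)\le20A\rho$. The remaining $x$ have measure at most $3\kappa/\delta\le1/(40s)$.

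The function $\Delta_{2h}^2$ is $s$-sparse and $\|\Delta_{2h}^2\|_*\le4A^2$. Lemma~\ref{l-robust} thus gives an explicit sparse function within $400sA\rho\le\sigma^2$ of it on all of $\Gamma$. Let $\mu_{2h}$ be the square root of its positive part. This function has the required accuracy, and evaluating it needs no query.

Now choose $z_0\in\Gamma$ at random. The binary expansion of $x-z_0$ gives a path $z_0,z_1,\dots,z_\ell=x$ in which each step is zero or a scale. When $z_0$ and $x$ are independent and uniform, every $z_j$ is uniform. Hence, with probability at least $1-\delta/2$ over $z_0$, the path consists of good points for all $x$ outside a set of measure $2(\ell+1)\kappa/\delta^2\le1/(40s)$. Along such a path, Lemma~\ref{l-transport} gives all the signs $o(z_0)o(z_j)$ and all the oriented increments. Adding these, we evaluate
$$p(x)=u(z_0)+o(z_0)\big(\theta(x)-\theta(z_0)\big)$$
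to within $(2\ell+1)\rho$.

The function $p$ is $s$-sparse, $\|p\|_*\le2A+\pi$, and $\cos p=f$. Lemma~\ref{l-robust} gives $\tilde p$ with $\|p-\tilde p\|_*\le\varepsilon$. Since $M>2F$, the frequencies in $[-F,F]$ are distinct on $\Gamma$, so the same bound holds on $\T$. We return $g=\cos\tilde p$.
\end{proof}

Taking differences to undo a reduction modulo $2\pi$ is the classical idea of phase unwrapping. Bhandari, Krahmer and Raskar~\cite{bkr} use it to recover bandlimited functions from samples taken above the Nyquist rate. Theorem~\ref{t-one} works far below that rate, and it also resolves the unknown signs. An unknown output weight causes no difficulty.

\begin{corollary}\label{c-one}
For $d=m=1$, and for all but a fraction $\delta$ of the global phases, the network~\eqref{e-net} can be learned to $L^2$ error $\varepsilon$ with probability $1-\delta$. The time and $1/\eta$ are polynomial in $n$, $A$, $\log F$, $1/\varepsilon$ and $1/\delta$.
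\end{corollary}

\begin{proof}
Let $\eta_0\le 1$ be the precision that Theorem~\ref{t-one} requires for the parameters $\varepsilon/4$ and $\delta/2$, and put $\eta=\varepsilon\eta_0/16$. For every multiple $c$ of $\eta$ with $\varepsilon/8\le|c|\le1$, run the algorithm on $\tilde f/c$, within its time bound, and multiply the output by $c$. Add the zero function to this list.

If $|c_1|\le\varepsilon/4$, the zero function has error at most $\varepsilon/4$. Otherwise some $c$ is within $\eta$ of $c_1$. For this $c$, the function $\tilde f/c$ is within $\eta_0$ of $\sin(b+\theta_1)$, and the candidate has error at most $\varepsilon/2$. Estimate the $L^2$ error of every candidate to within $\varepsilon/4$ by random queries, and return the best one.
\end{proof}

If the learner observes the complex signal $e^{i(b+\theta_1)}$, there are no exceptional phases: it can multiply by a random phase itself and learn the real and imaginary parts separately. We do not know whether the exceptional phases can be removed for the real signal.

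\section{Networks with two neurons}\label{s-two}

In this section we show that a second neuron makes the problem hard. Some assumption is unavoidable, because a network can be fitted to samples efficiently if $\mathrm P=\mathrm{NP}$.

Let $\nu$ range over the powers of two, and put $L=\log_2\nu$ and $R=\Z[X]/(X^\nu+1)$. A quantity is \textit{negligible} if it is $\nu^{-\omega(1)}$. Two random variables are \textit{indistinguishable} if, for every polynomial bound, the largest advantage with which a randomized circuit of that size tells them apart is negligible.

\begin{assumption}
For every constant $c$, and all large $\nu$, there are a modulus $Q$ with $L^c\le\log_2Q\le\nu$ and a distribution $\chi$ on the integers of modulus at most $2^{L^2}$, with no atom above $1/2$, such that the following holds. Let $g,g'\in R$ have independent coefficients drawn from $\chi$. Then $g$ is invertible modulo $Q$ with probability $\nu^{-O(1)}$ and, conditioned on this event, $h=g'g^{-1}$ is indistinguishable from a uniform element of $R/QR$.
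\end{assumption}

This is the decision problem behind the NTRU cryptosystem~\cite{ntru}. Its version with large modulus is known as the decisional small polynomial ratio assumption~\cite{ltv}. One may think of $\chi$ as uniform on $\{-1,0,1\}$ and of $Q$ as quasi-polynomial. The known attacks on large moduli~\cite{abd,kf} take nearly exponential time in that range.

Divide $\T^d$ into $N^d$ cubes of side $1/N$, called \textit{cells}, and let $v(x)$ denote the cell that contains $x$.

\begin{theorem}\label{t-two}
Assume NTRU, and fix $d\ge1$ and $\gamma>0$. For every large $\nu$ there are integers $F=\nu^{\Theta(1)}$, $N\ge F/(\log F)^{O(1)}$ and $H\ge3$, an explicit function $G:\T^d\to[0,1]$ with $\int G^2=1-o(1)$, and a random triple $(\theta_1,\theta_2,Y)$ with the following properties.
\begin{enumerate}
\item The functions $\theta_1,\theta_2$ are as in~\eqref{e-net}, with bandwidth $F$ and $n,A\le F^\gamma$.
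\item The array $Y=(Y_v)$, indexed by the cells, is indistinguishable from an array of independent uniform elements of $H^{-1}\Z/\Z$.
\item For every $b$, the network $f=\frac12\sin(b+\theta_1)-\frac12\sin(b+\theta_2)$ is uniformly within a negligible distance of
\begin{equation}\label{e-ideal}
f_Y(x)=G(x)\cos\big(b+2\pi Y_{v(x)}\big).
\end{equation}
\end{enumerate}
\end{theorem}

The role of the second neuron is seen in the identity
\begin{equation}\label{e-gate}
\tfrac12\sin\big(b+2\pi V+\tfrac\pi2\Psi\big)-\tfrac12\sin\big(b+2\pi V-\tfrac\pi2\Psi\big)=\sin\big(\tfrac\pi2\Psi\big)\cos(b+2\pi V).
\end{equation}
We will choose a sparse function $V$ that is nearly constant on the bulk of most cells, with pseudorandom values modulo $1$. A single neuron would expose the transitions between these values, and Section~\ref{s-one} would recover $V$ from them. The factor $\sin(\pi\Psi/2)$ switches the signal off during the transitions.

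The difficulty is to keep $V$ sparse. Its values will depend on the digits of $x$, and each digit multiplies the number of harmonics by a factor that does not depend on the base. With binary digits, the number of harmonics would exceed the number of cells. We therefore use a large base $W$, and this calls for a pseudorandom array with exponents as large as $W$.

We fix the parameters now. Let $C\ge5$ be an integer with $C>28d/\gamma$, and let $\lambda$ be the power of two in $[L^2,2L^2)$. Put $W=L^C$ and $D=L^4$, and let $k$ be the largest integer such that
\begin{equation}\label{e-k}
(4D+2)^{d(k+1)}\le\nu .
\end{equation}
Set $t=dk$, $N=W^k$ and $F=4WN$. Then
\begin{equation}\label{e-sizes}
t=(1+o(1))\frac{L}{4\log_2L},\qquad F=\nu^{C/(4d)+o(1)},\qquad \nu^7\le F^\gamma .
\end{equation}
All inequalities are meant for large $\nu$. We identify the cell $v(x)$ with the list of the first $k$ digits, in base $W$, of each coordinate of $x$. Thus $v(x)\in I=\{0,\dots,W-1\}^t$, and $|I|$ is polynomial in $\nu$.

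\subsection{Pseudorandom powers}\label{s-powers}

For $z\in\mathbb Q[X]/(X^\nu+1)$, let $\ct(z)$ be its constant coefficient and $\|z\|_1$ the sum of the moduli of its coefficients. This norm is submultiplicative. For $w\in R^t$ and $v\in I$ we write $w^v=\prod_iw_i^{v_i}$, with $0^0=1$.

\begin{theorem}\label{t-powers}
Let $Q$ be given by the NTRU assumption with $c=C+5$. There is a prime $P\in(2^\lambda,2^{\lambda+1})$ such that the following holds with $H=PQ$. Choose independently a uniform $a\in R/HR$, elements $w_1,\dots,w_t\in R$ with coefficients uniform in $\{0,\dots,4^\lambda-1\}$, and integers $\xi_v$ uniform in $\{0,\dots,Q-1\}$. Then the array
\begin{equation}\label{e-powers}
y_v=\ct(a\,w^v)+\xi_v \pmod H,\qquad v\in I,
\end{equation}
is indistinguishable from a uniform element of $(\Z/H\Z)^I$.
\end{theorem}

The plan is to show that no efficient test notices certain translations of the array. If $a$ comes from an NTRU ratio with denominator $g$, the array essentially depends on $w$ only modulo $g$. We can then prescribe $w$ modulo $P$ without being detected. Each prescription gives one direction of invariance, and these directions form a basis.

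\begin{proof}
\textit{Step 1: the denominator.} We choose $P$ so that, except with negligible probability,
\begin{equation}\label{e-goodg}
P\nmid|R/gR|\qquad\text{and}\qquad\|g^{-1}\|_1\le\nu\,2^{2\lambda^2},
\end{equation}
where the inverse is taken in the field $\mathbb Q[X]/(X^\nu+1)$.

Let $\zeta$ range over the roots of $X^\nu+1$. For $g\ne0$ we have $|R/gR|=\prod_\zeta|g(\zeta)|\le2^{2\lambda\nu}$, so this number has at most $2\nu$ prime factors above $2^\lambda$. There are $\Theta(2^\lambda/\lambda)$ primes in $(2^\lambda,2^{\lambda+1})$. By averaging, one of them divides $|R/gR|$ with negligible probability, and we take it as $P$.

For the second property, fix $\zeta$ and all the coefficients of $g$ except those of $X^{j\nu/\lambda}$, $0\le j<\lambda$. The root of unity $\zeta^{\nu/\lambda}$ has degree $\lambda$. Two different choices of the free coefficients therefore give values of $g(\zeta)$ that differ by a nonzero element of $\Z[\zeta^{\nu/\lambda}]$. Its $\lambda$ conjugates have modulus at most $\lambda2^{\lambda+1}$, and their product is a nonzero integer. Hence the difference has modulus at least $(\lambda2^{\lambda+1})^{-\lambda}\ge2\cdot2^{-2\lambda^2}$.

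It follows that at most one choice gives $|g(\zeta)|<2^{-2\lambda^2}$, and this choice has probability at most $2^{-\lambda}$. The probability remains negligible after a union bound over $\zeta$ and after conditioning on invertibility modulo $Q$. The coefficients of $g^{-1}$ are $\nu^{-1}\sum_\zeta\zeta^{-j}/g(\zeta)$, which proves~\eqref{e-goodg}.

\smallskip
\textit{Step 2: changing the secrets.} Let $\mathcal D$ be the law of~\eqref{e-powers}. For $r\in I$, let $\mathcal D_r$ be the law obtained when each $w_i$ is replaced by $r_i+Pw_i$. We claim that $\mathcal D$ and $\mathcal D_r$ are indistinguishable, uniformly in $r$.

Given $h\in R/QR$, put $a=Ph+h'\in R/HR$, where $h'$ has uniform coefficients in $\{0,\dots,P-1\}$. If $h$ is uniform, so is $a$. Both arrays can be sampled efficiently from $h$. By the assumption, it suffices to show that they are statistically close when $h=g'g^{-1}$. Fix $g$ satisfying~\eqref{e-goodg}, and fix $g'$ and $h'$. Then
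\begin{equation}\label{e-small}
ag\equiv g''\pmod H,\qquad\text{where } g''=Pg'+gh'\text{ and }\|g''\|_1\le2^{3\lambda}.
\end{equation}

Every class of $R/gR$ has a representative $gz$ in which $z$ has rational coefficients in $[0,1)$. Its norm is at most $\nu^22^\lambda$. Adding it to $w_i$ changes the law of $w_i$ by at most $\nu^22^\lambda/4^\lambda$ in total variation. Averaging over the classes, we see that $w_i$ modulo $g$ is within $\nu^22^{-\lambda}$ of uniform. The same holds for $r_i+Pw_i$, since multiplication by $P$ permutes $R/gR$.

We can thus couple the two tuples of secrets, say $s$ and $s'$, so that $s_i\equiv s_i'\pmod g$ for all $i$, except with negligible probability. In that case $s^v-s'^v=gz_v$ with $z_v\in R$. By~\eqref{e-small},
$$\ct(as^v)-\ct(as'^v)\equiv\ct(g''z_v)\pmod H .$$
All the $s_i$ and $s_i'$ have norm at most $2^{4\lambda}$, and $\lambda tW\le2L^{C+3}$. Hence
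$$|\ct(g''z_v)|\le\|g''\|_1\,\|g^{-1}\|_1\,\|s^v-s'^v\|_1\le2^{3\lambda}\cdot\nu2^{2\lambda^2}\cdot2^{1+4\lambda tW}\le2^{L^{C+4}} .$$
After the $\xi_v$ are added, the two arrays are at total variation distance at most $|I|\,2^{L^{C+4}}/Q$, which is negligible. This proves the claim.

\smallskip
\textit{Step 3: translations.} For an integer $u$, the substitution $a\mapsto a+Qu$ preserves the uniform law. Moreover,
$$\ct\big(Qu\,(r+Pw)^v\big)\equiv Qu\,r^v\pmod H .$$
Thus $\mathcal D_r$ is exactly invariant under translation by $(Qu\,r^v)_{v\in I}$. Applying Step 2 twice, $\mathcal D$ is indistinguishable from its translate by this vector, uniformly in $u$ and $r$.

The matrix $(r^v)_{r,v\in I}$ is a Kronecker power of the Vandermonde matrix with nodes $0,\dots,W-1$. It is invertible modulo $P$, because $P>W$. Every vector $QU$ with $U\in(\Z/P\Z)^I$ is therefore a sum of $|I|$ of the vectors above. A test composed with a fixed translation is again a test of polynomial size. By the triangle inequality over these $|I|$ steps, $\mathcal D$ is indistinguishable from its translate by $QU$, uniformly in $U$.

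Finally, average over a uniform $U$. The numbers $\xi_v+QU_v$ are independent and uniform modulo $H$, so the translated array is exactly uniform.
\end{proof}

For exponents in $\{0,1\}$, rounded products of this kind are the pseudorandom functions of Banerjee, Peikert and Rosen~\cite{bpr}. Their proof, from Ring-LWE, uses each secret at most once in a product. Pseudorandomness with higher powers of a secret has been introduced as a separate assumption, power Ring-LWE~\cite{ars}. Our proof combines two known ideas. The first is that multiplication by an NTRU ratio loses information about the secret, as exploited by Brakerski and D\"ottling~\cite{bd}. The second is to add one Vandermonde direction at a time through a hidden residue, as Chase and Meiklejohn~\cite{cm} do in groups of composite order.

\subsection{Writing the powers as a sum of characters}

Let $q$ be a product of $\nu/4$ distinct primes in $(\nu^2,2\nu^2]$. Such primes exist by the prime number theorem, and $q\ge2^\nu$. The next lemma uses the Chinese remainder theorem and discrete logarithms, which also serve in~\cite{bpr} to evaluate products quickly.

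\begin{lemma}\label{l-chars}
For all $a'\in R$ and $w\in R^t$ there is a real-valued function
$$Z(v)=\sum_{j=1}^{J}z_j\,e\big(\ip{\alpha_j}{v}\big),\qquad J\le\nu^5,\quad|z_j|\le1,\quad\alpha_j\in[0,1)^t,$$
on $I$ such that $Z(v)\equiv\ct(a'w^v)/q\pmod1$ whenever all the entries of $v$ are nonzero.
\end{lemma}

\begin{proof}
Regard $a'$ and the $w_i$ as polynomials of degree less than $\nu$. In $\Z[X]$, the product $a'w^v$ has degree less than $\nu(1+tW)\le\nu^2$. Let $p$ be a prime factor of $q$. Modulo $p$, the coefficients of a polynomial of degree less than $p$ are linear functions of its values on $\mathbb F_p$. So is its constant coefficient after reduction modulo $X^\nu+1$. Also, $1/q$ is an integer combination of the numbers $1/p$. Hence there are integers $c_{p,x}$, independent of $v$, such that
$$\frac{\ct(a'w^v)}q\equiv\sum_{p\mid q}\ \sum_{x=0}^{p-1}\bigg\{\frac{c_{p,x}\prod_iw_i(x)^{v_i}}{p}\bigg\}\pmod1 .$$

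If $p$ divides some $w_i(x)$, the corresponding term vanishes when $v_i\ge1$, and we drop it. Otherwise let $l_i$ be the discrete logarithm of $w_i(x)$ in $\mathbb F_p^\times$. The term is then a function of $\ip lv$ modulo $p-1$, with values in $[0,1)$. Its Fourier expansion on $\Z/(p-1)\Z$ has $p-1$ characters, with coefficients of modulus at most $1$. The total number of characters is at most $(\nu/4)(2\nu^2)^2=\nu^5$.
\end{proof}

\subsection{Reading digits with few harmonics}

Define the \textit{safe set}
$$S=\big\{x\in\T^d:\ \{W^ix_j\}\in[1/L,\,1-1/L]\ \text{ for }0\le i\le k,\ 1\le j\le d\big\}.$$
Since $W\ge L$, all the entries of $v(x)$ are nonzero on $S$. Call a trigonometric polynomial on $\T^d$ \textit{short} if it has at most $\nu$ terms, bandwidth at most $F$, and $\|\cdot\|_*\le\nu$.

\begin{lemma}\label{l-digits}
For every $\alpha\in[0,1)^t$ there is a short polynomial $p_\alpha$ such that
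$$\big|p_\alpha(x)-e\big(\ip\alpha{v(x)}\big)\big|\le8L\,2^{-\lambda}\qquad\text{for }x\in S .$$
There is also a short polynomial $\Psi:\T^d\to[0,1]$ with $\Psi\le2^{-\lambda}$ outside $S$, and $\Psi\ge1-o(1)$ on a set of measure $1-o(1)$.
\end{lemma}

\begin{proof}
Let $K$ be the multiple of $\cos^{2D}(\pi y)$ with integral $1$ on $\T$. It is a trigonometric polynomial of degree $D$. The normalizing factor is $4^D/\binom{2D}D\le2D+1$, and $\cos^2(\pi y)\le1-4y^2$ for $|y|\le1/2$. Therefore
\begin{equation}\label{e-tail}
\int_{1/L\le|y|\le1/2}K(y)\,dy\le(2D+1)e^{-4L^2}\le2^{-\lambda}.
\end{equation}

For real $\beta$, put $g_\beta(y)=e(\beta\{y\})$. Suppose first that $\beta\in[0,1)$. The number $m_\beta=\int_{-1/2}^{1/2}K(z)e(-\beta z)\,dz$ is real, and it is at least $1/2$ by~\eqref{e-tail}. If $\{y\}\in[1/L,1-1/L]$ and $|z|<1/L$, then $g_\beta(y-z)=g_\beta(y)e(-\beta z)$. For these $y$ we obtain
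\begin{equation}\label{e-onefactor}
\big|m_\beta^{-1}(K*g_\beta)(y)-g_\beta(y)\big|\le4\cdot2^{-\lambda}.
\end{equation}
For general $\beta$ we use $g_\beta(y)=e(\lfloor\beta\rfloor y)\,g_{\{\beta\}}(y)$. This gives an approximation with the same error, whose $2D+1$ frequencies lie within $D$ of $\lfloor\beta\rfloor$ and whose coefficients have modulus at most $2$.

The $i$th digit of $x_j$ equals $W\{W^{i-1}x_j\}-\{W^ix_j\}$. Write $\alpha_{j,i}$ for the corresponding entry of $\alpha$, and set $\alpha_{j,0}=\alpha_{j,k+1}=0$. Then
$$e\big(\ip\alpha{v(x)}\big)=\prod_{j=1}^d\prod_{i=0}^kg_{\beta_{j,i}}(W^ix_j),\qquad\beta_{j,i}=W\alpha_{j,i+1}-\alpha_{j,i}\in(-1,W).$$
Let $p_\alpha$ be the product of the approximations of these $d(k+1)\le L$ factors. On $S$ its error is at most $(1+4\cdot2^{-\lambda})^L-1\le8L2^{-\lambda}$. By~\eqref{e-k}, it has at most $\nu$ terms and $\|p_\alpha\|_*\le\nu$. In each variable its frequencies have modulus at most $(W+D)\sum_{i\le k}W^i\le4WN=F$.

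For the second assertion, let $\psi$ be the convolution of $K$ with the indicator of $[2/L,1-2/L]$, and put
$$\Psi(x)=\prod_{j=1}^d\prod_{i=0}^k\psi(W^ix_j).$$
This polynomial is short, by the same count, and takes values in $[0,1]$. By~\eqref{e-tail}, we have $\psi\le2^{-\lambda}$ outside $[1/L,1-1/L]$ and $\psi\ge1-2^{-\lambda}$ on $[3/L,1-3/L]$. Thus $\Psi\le2^{-\lambda}$ outside $S$. Moreover, $\Psi\ge1-L2^{-\lambda}$ outside a set of measure at most $6d(k+1)/L$, which is $o(1)$ by~\eqref{e-sizes}.
\end{proof}

\subsection{Assembling the network}

\begin{proof}[Proof of Theorem~\ref{t-two}]
Draw $a$, $w$ and $y$ as in Theorem~\ref{t-powers}, and put $Y_v=y_v/H$. This gives property (2).

Represent $a$ with coefficients in $[0,H)$, and let $a'=\lfloor qa/H\rfloor$, coefficient by coefficient. Modulo $1$, the distance between $\ct(a'w^v)/q$ and $Y_v$ is at most
\begin{equation}\label{e-switch}
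\frac{\nu\|w^v\|_1}{q}+\frac1P\le2^{L^{C+4}-\nu}+2^{-\lambda}.
\end{equation}
Apply Lemma~\ref{l-chars} to $a'$ and $w$, and define
$$V=\operatorname{Re}\sum_{j=1}^Jz_j\,p_{\alpha_j},\qquad\theta_1=2\pi V+\tfrac\pi2\Psi,\qquad\theta_2=2\pi V-\tfrac\pi2\Psi,\qquad G=\sin\big(\tfrac\pi2\Psi\big).$$
The real part of a term $z\,e(\ip\omega x)$ is a sine of amplitude $|z|$. Hence $n\le\nu^6+\nu$ and $A\le2\pi\nu^6+2\nu$. Both are at most $\nu^7\le F^\gamma$, which gives property (1). Lemma~\ref{l-digits} also gives $\int G^2=1-o(1)$.

By~\eqref{e-gate}, $f=G\cos(b+2\pi V)$. On $S$ we have $|V(x)-Z(v(x))|\le8L\nu^52^{-\lambda}$. Together with Lemma~\ref{l-chars} and~\eqref{e-switch}, this shows that $V(x)$ is negligibly close to $Y_{v(x)}$ modulo $1$. Outside $S$, both $|f|$ and $|f_Y|$ are at most $G\le2^{1-\lambda}$. This gives property (3).
\end{proof}

\section{Applications}

Throughout this section we assume NTRU and take $f$ to be the random network of Theorem~\ref{t-two}, with any global phase. An algorithm is \textit{efficient} if it is a randomized circuit of size polynomial in $F$. It may thus spend far more time than is needed to read the whole signal.

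We use a benign model of precision. For an arbitrary constant $c$ and a power of two $\eta\in[F^{-c},1]$, a query returns $f(x)$ rounded at random, without bias, to one of the two neighboring multiples of $\eta$. Our lower bounds do not cover queries of unlimited precision.

\subsection{Compression and fitting}\label{s-compress}

A \textit{compression scheme} consists of an efficient encoder, which queries $f$ and writes $B$ bits, and an efficient decoder, which computes a value $g(x)$ from these bits and from $x$. The two may share random bits.

\begin{theorem}\label{t-compress}
We have $\E\|f\|_2^2=\frac12-o(1)$, and every compression scheme satisfies
$$\E\|f-g\|_2^2\ \ge\ \E\|f\|_2^2-3\sqrt{B/N^d}-F^{-\omega(1)} .$$
\end{theorem}

\begin{proof}
Since $|f|\le1$, we may clip $g$ to $[-1,1]$. The random roundings of two numbers $y,y'$ are at total variation distance at most $|y-y'|/\eta$. By Theorem~\ref{t-two}(3), replacing $f$ by $f_Y$, both in the queries and in the error, therefore has a negligible effect.

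Given $Y$, a circuit can evaluate $f_Y$, run the scheme, draw a uniform $x$, and accept with probability $(1+f_Y(x)g(x))/2$. Doing this with polynomially many digits introduces a negligible error. By Theorem~\ref{t-two}(2), $\E\ip{f_Y}{g}$ changes negligibly when $Y$ is replaced by a uniform array. The same holds for $\E\|f_Y\|_2^2$, which for a uniform array equals $\frac12\int G^2=\frac12-o(1)$.

Let $Y$ be uniform, and fix the random bits of the decoder. It can then produce at most $2^B$ functions. For each of them,
$$\ip{f_Y}{g}=\sum_v\cos(b+2\pi Y_v)\int_{\text{cell }v}G\,g$$
is a sum of $N^d$ independent centered variables of modulus at most $N^{-d}$. By Hoeffding's lemma, the expected maximum of these sums is at most $\sqrt{2B\ln2/N^d}$. The theorem follows from $\|f_Y-g\|_2^2\ge\|f_Y\|_2^2-2\ip{f_Y}{g}$.
\end{proof}

Training a model on the signal and storing its weights is such a scheme. Hence no efficient training procedure, for any efficiently evaluable architecture, explains a constant fraction of the energy of $f$ with $F^{d-\gamma}$ bits of weights. Yet $f$ is exactly a network with $O(F^\gamma)$ parameters.

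\subsection{Sampling below the Nyquist rate}\label{s-sample}

\begin{corollary}\label{c-sample}
There is a constant $c'$, depending on $d$ and $\gamma$, such that every efficient learner that makes at most $F^d/(\log F)^{c'}$ adaptive queries returns a function $g$ with $\E\|f-g\|_2^2\ge\frac12-o(1)$.
\end{corollary}

\begin{proof}
Let the encoder run the learner and write down the answers, using $O(\log F)$ bits for each. The decoder replays the learner with the same random bits and evaluates its output. Since $N\ge F/(\log F)^{O(1)}$, we have $B=o(N^d)$ when $c'$ is large, and Theorem~\ref{t-compress} applies.
\end{proof}

In particular, Corollary~\ref{c-one} has no analogue for $m=2$. On the line, a learner running in time polynomial in $n$, $A$ and $\log F$ would make fewer than $\sqrt F$ queries when $\gamma$ is small. If it reached squared error $1/4$ with probability $0.99$, its expected squared error after clipping would be below $0.3$.

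The exponent $d$ cannot be improved. The network is $2\pi AF$-Lipschitz in each variable, so a grid of $O(F^{(1+\gamma)d})$ queries gives any constant accuracy, and $\gamma$ is arbitrary.

The obstruction is purely computational. For $m=2$ and fixed $d$, discretizing the parameters in~\eqref{e-net} gives a uniform $\varepsilon$-net whose cardinality has logarithm $O(n\log(nAF/\varepsilon))$. An exhaustive search over this net learns $f$ to constant accuracy from $O(F^\gamma\log F)$ random queries.

\subsection{Polynomially bounded weights}\label{s-weights}

On the line, hardness requires frequencies much larger than the width. This is no longer so if the learner has to work in every dimension.

\begin{corollary}\label{c-weights}
No algorithm with running time and inverse precision polynomial in $d$, $n$, $A$ and $F$ learns all networks~\eqref{e-net} with $m=2$ from queries, to squared error $1/4$ with probability $0.99$.
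\end{corollary}

\begin{proof}
Suppose that the running time is at most $(dnAF)^{c}$. Fix $d\ge2c+1$ and $\gamma=1/2$. On the networks of Theorem~\ref{t-two} we have $nAF\le F^2$, so the algorithm is efficient and makes $O(F^{d-1})$ queries. Its clipped output has expected squared error below $0.3$, contrary to Corollary~\ref{c-sample}.
\end{proof}

Suppressing a network near the boundaries of a partition, in order to transfer a discrete hard problem to real inputs, is a technique of Daniely and Vardi~\cite{dv} that was refined in~\cite{cgkm}. In those works it adds hidden layers to the network. For the sine, identity~\eqref{e-gate} does it with one additional neuron, and Corollary~\ref{c-one} shows that, for typical phases, this neuron is necessary.

\end{document}
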